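# Phase Transitions in the Fixed Points of Tangent Approximation for Generalized Gaussian Likelihoods

Claude

*Autonomous unpublished manuscript*

## Abstract

Tangent approximation fits strongly super-Gaussian regression models by an EM algorithm on a nonconvex objective. Its convergence theory concerns an unspecified fixed point, while its risk bounds are proved for a global optimizer. We ask how many fixed points there are and how much they differ, for errors with density proportional to $\exp(-|e|^d)$, $0<d<1$. With $n$ observations and $p$ coefficients, the exact posterior has at least order $n^p$ modes. Nevertheless, under fixed tempering, the algorithm has a single fixed point with probability tending to one if and only if $d>2/3$. Below this threshold we identify the polynomial order of the number of distinguishable stable fixed points. All fixed points are efficient when $d>1/2$. When $d<1/2$, the best one attains the minimax rate $n^{-1/(1+2d)}$ and the worst has error $n^{-3/(4+4d)}$, up to logarithms. In the location model, the algorithm started from least squares is trapped at the slower rate. A vanishing likelihood power, whose critical exponent we determine, restores uniqueness and the minimax rate, up to a logarithm, from every initialization.

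## 1 Introduction

### 1.1 Tangent Approximation as Implicit Smoothing

Roy, Dey, Pati and Mallick (2025) extend the tangent bound of Jaakkola and Jordan (2000) to strongly super-Gaussian (SSG) likelihoods raised to a power $\alpha\in(0,1]$. Their algorithm, TAVIE-SSG, ascends a profile evidence lower bound (ELBO) $\mathsf L(\xi)$. Under a Lipschitz condition on the log-likelihood, they prove convergence to a critical point of $\mathsf L$. The proofs of their risk bounds use a global maximizer of $\mathsf L$. Whether these are the same point is not addressed.

The issue is most acute for their first example of an SSG law, the generalized Gaussian family. For shape $d<1$ the Lipschitz condition fails, and the posterior has a spike at every exact fit of $p$ observations. The algorithm, however, replaces each absolute residual $|r_i|$ by $(r_i^2+\sigma_i^2)^{1/2}$, where $\sigma_i^2$ is the variational variance of the fitted value. It therefore smooths the likelihood at a bandwidth of its own choosing. We determine when this bandwidth is large enough to remove every spurious optimum, and what is lost when it is not.

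### 1.2 Related Work and Our Contributions

For log-concave potentials, which include $1\le d\le 2$ with known scale, the tangent problem is convex (Seeger and Nickisch, 2011). The logistic algorithm is analyzed by Ghosh, Bhattacharya and Pati (2022) and by Caprio, Corenflos and Power (2026). The latter give a general contraction criterion that allows several fixed points but does not count them. Local results for smooth models appear in Xu and Campbell (2022) and Zhang and Yang (2024).

It is known that log-determinant terms can remove local minima in sparse estimation (Wipf, Rao and Nagarajan, 2011), and that annealing can prevent mode collapse (Fogliani, Loureiro and Gabrié, 2026). Mei, Bai and Montanari (2018) prove uniqueness of stationary points for smooth nonconvex losses through uniform convergence of the Hessian. Our uniqueness proof follows their strategy, for a loss that depends on the data and becomes singular as $n$ grows. For reweighted least squares with an $\ell_d$ loss, $d<1$, Peng, Kümmerle and Vidal (2022) prove local convergence under sparse residuals.

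The change in the optimal estimation rate at $d=1/2$ is classical (Prakasa Rao, 1968; Ibragimov and Has'minskii, 1981). The closest analogue of our transition is the critical bandwidth for spurious modes of a kernel density estimate (Mammen, Marron and Fisher, 1992).

We show that one explicit noise-to-signal ratio governs the whole set of fixed points. This yields a sharp uniqueness threshold, a count of the fixed points beyond it, the error of the worst one, and the amount of tempering needed to eliminate them. To our knowledge these results are new.

Section 2 describes the algorithm, Section 3 states the theorems, Section 4 works out their consequences, and Section 5 lists what remains open. The theorems are proved in the Supplementary Materials.

### 1.3 Notation

We write $\ell=\log n$, $\|\cdot\|$ for Euclidean and operator norms, and $|A|$ for a determinant. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$ and may change between lines. Matrix inequalities refer to quadratic forms. "With high probability" (w.h.p.) means with probability tending to one.

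## 2 The Generalized Gaussian Framework

### 2.1 Model and Algorithm

Let $y_i=x_i^\top\beta_0+\epsilon_i$ for $i\le n$, with deterministic nonzero $x_i\in\mathbb R^p$. The errors are i.i.d. with density $f(e)\propto\exp(-|e|^d)$, $0<d<1$. This is the SSG likelihood with $h(t)=-t^{d/2}$. The prior is $\mathcal N_p(\mu,\Sigma)$. We fix $p,d,\beta_0,\mu,\Sigma$ and allow $\alpha=\alpha_n\in[n^{-1/3},1]$. An unknown error precision is added in Section 3.3.

With primes denoting derivatives in $r$, define:
$$\rho(r,\sigma)=(r^2+\sigma^2)^{d/2},\qquad w(r,\sigma)=d(r^2+\sigma^2)^{d/2-1},\qquad \psi=\rho'=rw.$$
Given $q=\mathcal N_p(m,S)$, put $r_i=x_i^\top m-y_i$ and $\sigma_i^2=x_i^\top Sx_i$. TAVIE-SSG sets $\xi_i^2=r_i^2+\sigma_i^2$ and $w_i=-2h'(\xi_i^2)=w(r_i,\sigma_i)$, and then updates:
$$S^+=\Phi_m(S):=\Big(\Sigma^{-1}+\alpha\sum_i w_ix_ix_i^\top\Big)^{-1},\qquad m^+=S^+\Big(\Sigma^{-1}\mu+\alpha\sum_iw_iy_ix_i\Big).\tag{2.1}$$
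These steps alternately maximize the tangent ELBO $\mathcal L(q,\xi)$, whose profile is $\mathsf L(\xi)=\max_q\mathcal L(q,\xi)$. Maximizing over $\xi$ instead gives $C_n-F(m,S)$ for a constant $C_n$, where:
$$F(m,S)=\alpha\sum_i\rho(r_i,\sigma_i)+\tfrac12Q-\tfrac12\log|S|,\qquad Q=(m-\mu)^\top\Sigma^{-1}(m-\mu)+\operatorname{tr}(\Sigma^{-1}S).$$

### 2.2 Eliminating the Covariance

Let $\delta(S,\tilde S)=\inf\{t\ge0:e^{-t}\tilde S\preceq S\preceq e^t\tilde S\}$ be the Thompson metric, which is complete on positive definite matrices. The contraction below adapts the argument of Cohen and Peng (2015) for Lewis weights.

**Proposition 1 (Profile landscape).**

1. The fixed points of (2.1) are the critical points of $F$. Every orbit is relatively compact, and its limit points are fixed points.
2. Each $\Phi_m$ contracts $\delta$ by the factor $1-d/2$. Its fixed point $S(m)$ is smooth in $m$ and minimizes $F(m,\cdot)$. Fixed points of (2.1) thus correspond to critical points of $\bar F(m)=F(m,S(m))$.
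3. Call a fixed point *stable* if $\nabla^2\bar F(m)\succ0$. A stable fixed point attracts a neighborhood and gives a local maximum of $\mathsf L$. Global minimizers of $F$ correspond to global maximizers of $\mathsf L$.

*Proof.* The equations $\nabla F=0$ rearrange to $(m^+,S^+)=(m,S)$. The update is the unique maximizer of $\mathcal L(\cdot,\xi)$, so $F$ decreases strictly away from fixed points. The update is continuous and $F$ has compact sublevel sets, which proves 1.

If $S\preceq\lambda\tilde S$ with $\lambda\ge1$, then $w_i(S)\ge\lambda^{d/2-1}w_i(\tilde S)$, so $\Phi_m(S)\preceq\lambda^{1-d/2}\Phi_m(\tilde S)$. Banach's theorem and the implicit function theorem give 2.

Near a stable fixed point, $F$ is a strict Lyapunov function. If $q_\xi$ maximizes $\mathcal L(\cdot,\xi)$, then $\mathsf L(\xi)\le C_n-F(q_\xi)$, with equality at fixed points. Together with $\max\mathsf L=C_n-\min F$, this gives 3. ∎

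## 3 Theoretical Results

**Assumption 1 (Bounded design).** For all large $n$, $c\le\|x_i\|\le C$ and $n^{-1}\sum_ix_ix_i^\top\succeq cI$.

**Assumption 2 (Nondegenerate design).** For all large $n$ and all symmetric $A$, $n^{-1}\sum_i(x_i^\top Ax_i)^2\ge c\|A\|^2$.

Both assumptions hold in the location model. They also hold almost surely for an intercept and bounded i.i.d. covariates with a joint density.

**Remark 1.** Since $|t|^d/|t|\to\infty$ at zero, the exact $\alpha$-posterior has a strict local maximum wherever $p$ residuals with linearly independent $x_i$ vanish. By Assumption 1 and the Cauchy–Binet formula, there are almost surely at least $cn^p$ such points.

For $0<t\le1$, let $J(t)$ equal $t^{2d-1}$ if $d<1/2$, $\log(e/t)$ if $d=1/2$, and $1$ if $d>1/2$. Define:
$$s=(n\alpha)^{-1/(1+d)},\qquad J=J(s),\qquad \eta=\sqrt{s^{2d-1}/n},\qquad \Lambda_n=\frac{\eta}{sJ}.$$
Here $s$ is the bandwidth that the algorithm selects. Near $\beta_0$, the Hessian of $\bar F/(n\alpha)$ has a deterministic part of order $J$ and fluctuations of order $\eta/s$. Thus $\Lambda_n$ is its noise-to-signal ratio.

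### 3.1 Accuracy and Uniqueness of Fixed Points

**Theorem 1 (Location of all fixed points).** Under Assumption 1, w.h.p. every fixed point has $S\asymp s^2I$ and satisfies the following.

1. If $d\ge1/2$, then $\|m-\beta_0\|\lesssim\sqrt{\ell/(nJ)}$. If $d>1/2$, then uniformly over fixed points:
$$m-\beta_0=\Big(\mathcal I\sum_ix_ix_i^\top\Big)^{-1}\sum_i\psi(\epsilon_i,0)x_i+o_P(n^{-1/2}),$$
where $\mathcal I=\mathbb E\psi(\epsilon_1,0)^2$ is the Fisher information. Every fixed point is then asymptotically efficient.
2. If $d<1/2$, then $\|m-\beta_0\|\lesssim s\max\{\sqrt\ell\Lambda_n,(\sqrt\ell\Lambda_n)^{1/(2d)}\}$. Every global optimizer also satisfies $\|m-\beta_0\|\lesssim\max\{s,(\ell/n)^{1/(1+2d)}\}$.

**Theorem 2 (Uniqueness).** Under Assumption 1, if $\sqrt\ell\,\Lambda_n\to0$, then w.h.p. there is exactly one fixed point. It is the global optimizer, and the algorithm converges to it from every initialization.

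### 3.2 Proliferation and Trapping

We count fixed points at the resolution of their own standard deviation. Let $N_n$ be the largest number of fixed points whose means are pairwise at least $s$ apart. Let $N_n^+\le N_n$ be the same count for stable fixed points.

**Theorem 3 (Number of fixed points).** Suppose Assumptions 1 and 2 hold and $\liminf\Lambda_n>0$. Put $\kappa=p/\min(1,2d)$.

1. $N_n=O_P\{(\ell\Lambda_n)^\kappa\}$.
2. For some $c>0$ and all large $n$, each of the events $\{N_n^+\ge c\Lambda_n^\kappa\}$ and $\{\text{there are at least two fixed points}\}$ has probability at least $c$.
3. Suppose $d<1/2$ and $\Lambda_n\to\infty$. Then $\Lambda_n^\kappa/N_n^+=O_P(1)$, and w.h.p. some stable fixed point has $\|m-\beta_0\|\ge s\Lambda_n^{1/(2d)}/3$.

The next result shows that a natural initialization reaches such a distant fixed point.

**Theorem 4 (Trapping).** Let $p=1$, $x_i=1$ and $d<1/2$, and fix $\alpha$. Start from $\xi^{(0)}=(1,\dots,1)$, so that the first iterate is a ridge least squares fit. Then w.h.p. every limit point of the algorithm satisfies:
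$$n^{-3/(4+4d)}\lesssim|m-\beta_0|\lesssim\ell^{1/(4d)}\,n^{-3/(4+4d)}.$$

**Remark 2.** For $d<1/2$, Lemma A.1(a) bounds the Kullback–Leibler divergence between the models at $\beta$ and $\tilde\beta$ by $Cn\|\beta-\tilde\beta\|^{1+2d}$. Le Cam's method then gives the classical minimax lower bound $n^{-1/(1+2d)}$. The error in Theorem 4 exceeds it by a power of $n$.

### 3.3 Unknown Precision

The Type I algorithm of Roy et al. uses the error density $\tau f(\tau e)$ and the prior $\beta\mid\tau\sim\mathcal N_p(\mu,\Sigma/\tau^2)$, $\tau^2\sim\mathrm{Gamma}(a/2,b/2)$. Its iterates are Normal-Gamma laws with parameters $(m,\Sigma_\alpha,a+n\alpha,b_\alpha)$. Set $T=(a+n\alpha)/b_\alpha$ and $S=\Sigma_\alpha/T$, and let $\bar F$ profile out both $S$ and $T$.

**Theorem 5 (Normal-Gamma algorithm).** For fixed $a,b>0$ and any fixed true precision, Theorems 1–3 hold for this algorithm.

## 4 The Thresholds in Action

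For $d\ne1/2$ we have $\Lambda_n^{-2}=ns^{2-|2d-1|}$, while $\Lambda_n^{-2}\asymp ns^2\ell^2$ for $d=1/2$. Under Assumptions 1 and 2, both corollaries below follow by substitution in Theorems 1–3.

### 4.1 Fixed Tempering

**Corollary 1.** For fixed $\alpha$, the fixed point is unique w.h.p. if and only if $d>2/3$. Up to logarithmic factors, the counts and errors are:

| Shape | $N_n$ and $N_n^+$ | Error of global optimizer | Error of worst fixed point |
|---|---|---|---|
| $2/3<d<1$ | $1$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $1/2\le d\le2/3$ | $n^{p(2-3d)/(2+2d)}$ | at most $n^{-1/2}$ | at most $n^{-1/2}$ |
| $0<d<1/2$ | $n^{p/(4+4d)}$ | at most $n^{-1/(1+2d)}$ | $n^{-3/(4+4d)}$ |

The lower bound on the count in the middle row holds with probability bounded away from zero. Everything else holds w.h.p.

### 4.2 Vanishing Tempering

**Corollary 2.** Let $\alpha=n^{-\gamma}$ with $0\le\gamma\le1/3$. For $d\ne1/2$, the fixed point is unique w.h.p. if and only if:
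$$\gamma>\gamma_c(d)=\min\Big\{\frac d{1+2d},\ \frac{2-3d}{3-2d}\Big\}.$$
The single choice $\alpha=n^{-1/4}$ gives uniqueness w.h.p. for every $d\in(0,1)$, and retains efficiency for $d>1/2$. For $d<1/2$, the choice $\alpha=n^{-d/(1+2d)}/\ell$ gives, w.h.p. and from every initialization, a limit with error at most $\ell\,n^{-1/(1+2d)}$.

Roy et al. find empirically that lowering $\alpha$ trades point accuracy for coverage. Theorem 4 and Corollary 2 show that, for sharp cusps, lowering $\alpha$ can improve the computed estimate by a power of $n$.

## 5 Discussion

Uniqueness is lost at $d=2/3$, but the choice of fixed point costs a polynomial factor in accuracy only below $d=1/2$. Three questions remain. First, for $1/2\le d<2/3$ and fixed $\alpha$, we prove proliferation only with probability bounded away from zero. We expect this probability to tend to one. Second, distant stable fixed points exist in every dimension, but trapping from least squares is proved only in the location model with known precision. Third, our results are asymptotic with $p$ fixed. We have not studied growing dimension, or the sample sizes at which the exponents become visible.

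---

# Supplementary Materials

By translating $y$ and $\mu$, take $\beta_0=0$, so that $r_i=x_i^\top m-\epsilon_i$. Write $\nu=\sqrt{J/n}$ and $\mathbb B=\{\|m\|\le n^{-d/3}\}$. For large $n$:
$$n^{-1/(1+d)}\le s\le n^{-1/3},\quad s^{1+d}=\frac1{n\alpha}\le n^{-2/3},\quad 1\vee s^{2d-1}\le J\le n^{-c}s^{d-1},\quad \nu\le n^{-d/2}.$$
Assumption 1 implies that, for every $v$, at least $cn$ indices have $|x_i^\top v|\ge c\|v\|$.

A *kernel of order* $j$ is one of the functions $\psi^{(j-1)}$ for $1\le j\le4$, or $w^{(j-2)}$ for $2\le j\le4$. By homogeneity it is bounded by $C(|r|+\sigma)^{d-j}$.

## A Lemmata

**Lemma A.1 (Population estimates).** The function $g(t,\sigma)=\mathbb E\psi(t-\epsilon,\sigma)$ is odd in $t$ and nonnegative for $t\ge0$.

(a) For $0<t\le1$ and $0\le\sigma\le1$, we have $tJ(t\vee\sigma)\lesssim g(t,\sigma)\lesssim tJ(t)$. For all $t,\sigma\ge0$, we have $g(t,\sigma)\gtrsim(t\wedge1)(1+t+\sigma)^{-2}$.

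(b) Let $k$ be the derivative of a kernel of order $j-1$, where $2\le j\le4$. Then $|\mathbb Ek(t-\epsilon,\sigma)|\lesssim\sigma^{2-j}J(\sigma)$ for all $t$ and $0<\sigma\le1$.

(c) We have $g'(t,\sigma)\gtrsim J(\sigma)$ for $|t|\le c\sigma\le c$. If $d\ge1/2$, then $g'(t,\sigma)\gtrsim J(|t|\vee\sigma)$ for $|t|\vee\sigma\le c$.

(d) For $0<\sigma\le1$, we have $\mathbb Ew(\epsilon,\sigma)\asymp\sigma^{d-1}$ and $|\log\{\mathbb Ew(t-\epsilon,\sigma)/\mathbb Ew(\epsilon,\sigma)\}|\le|t|^d$.

*Proof.* For $t\ge0$ the following integrand is nonnegative:
$$g(t,\sigma)=\int_0^\infty\psi(r,\sigma)\{f(r-t)-f(r+t)\}\,dr.$$
On $[2(t\vee\sigma),4]$ it is of order $tr^{2d-2}$, which gives the first lower bound in (a). Restriction to $[t+1,t+2]$ gives the second. For the upper bound, use $\psi\le r^{d-1}$. The braces are at most $Ct^d$ for $r\le2t$, and at most $2t|f'(r/2)|$ otherwise.

For (b), integrate by parts. Since $|f'|$ is symmetric and decreasing in $|e|$, the Hardy–Littlewood rearrangement inequality bounds the expectation by:
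$$C\int(|e|+\sigma)^{d-j+1}|f'(e)|\,de\lesssim\sigma^{2-j}J(\sigma).$$

For (c), integration by parts gives:
$$g'(t,\sigma)=\int\psi(t+e,\sigma)\psi(e,0)f(e)\,de.\tag{A.1}$$
Put $u=|t|\vee\sigma$. The region $|e|\ge2u$ contributes at least $cJ(u)$. The rest contributes $O(u^{2d-1})$, which is $o(J(u))$ as $u\to0$ when $d\ge1/2$. For any $d$, the integrand is nonnegative at $t=0$, and (b) gives $|g''|\lesssim J(\sigma)/\sigma$. This proves both claims.

Part (d) follows from scaling and $|\log f(e+t)-\log f(e)|\le|t|^d$. ∎

**Lemma A.2 (Uniform concentration).** Let $k$ be a kernel of order $j$ and $\chi$ a monomial of degree at most four. W.h.p., for all $\|m\|\le n$ and $(\ell/n)^2I\preceq S\preceq nI$:
$$\Big|\frac1n\sum_i\chi(x_i)\{k(r_i,\sigma_i)-\mathbb Ek(r_i,\sigma_i)\}\Big|\lesssim\sqrt{\ell V_j/n}.$$
Here $\sigma^2=1\wedge\lambda_{\min}(S)$, $V_1=J(\sigma)$, and $V_j=\sigma^{2d-2j+1}$ for $j\ge2$.

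*Proof.* The summands are $O(\sigma^{d-j})$. Their second moments are $O(V_j)$ because $f$ is bounded. As $n\sigma\ge\ell$, Bernstein's inequality gives the bound at a given $(m,S)$, with failure probability any prescribed power of $1/n$. The summands are $n^C$-Lipschitz in $(m,S)$, so a union bound over a net of polynomial size suffices. ∎

**Lemma A.3 (Small residuals).** W.h.p., for all $m\in\mathbb R^p$ and $0<\sigma\le1$:
$$\sum_i(|r_i|+\sigma)^{d-2}\lesssim n\sigma^{d-1}+\ell\sigma^{d-2},\qquad\sum_i(|r_i|+\sigma)^{d-1}\lesssim n+\ell\sigma^{d-1},\qquad\sum_i|r_i|^d\gtrsim n.$$

*Proof.* By integration over level sets, it suffices to show that $I=\{i:|r_i|\le t\}$ has at most $C(nt+\ell)$ elements, for all $m$ and $t$.

From $\{x_i:i\in I\}$ choose a basis $\{x_j:j\in I_0\}$ of its span with maximal volume. By Cramer's rule, $x_i=\sum_jc_{ij}x_j$ with $|c_{ij}|\le1$ for $i\in I$. Hence $|\epsilon_i-\sum_jc_{ij}\epsilon_j|\le(p+1)t$.

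Now fix $I_0$ and condition on $(\epsilon_j)_{j\in I_0}$. For the indices $i\notin I_0$ with $x_i$ in the span, these inequalities are independent events of probability $O(t)$. Apply Chernoff's bound and a union bound over the $O(n^p)$ sets $I_0$ and dyadic $t\in[1/n,1]$. Other values of $t$ follow by monotonicity or are trivial. ∎

The next lemma uses the smoothing method of Stone (1965).

**Lemma A.4 (Local limit).** Let $Y_n$ be a sum of independent vectors in a fixed dimension, each of norm at most $\varepsilon_n\to0$. Suppose $V_n=\operatorname{Cov}(Y_n)\succeq cI$, and let $Z_n$ be Gaussian with the same mean and covariance. For each bounded convex set $B$:
$$\sup_z|\mathbb P(Y_n\in z+B)-\mathbb P(Z_n\in z+B)|=o(|V_n|^{-1/2}).$$

*Proof.* Let $U$ be independent, with characteristic function supported in the unit ball, and fix $t>0$. For $\|\theta\|\le1/t$, Taylor expansion shows that the centered log-characteristic function of $Y_n$ is $-\frac12\theta^\top V_n\theta\{1+O(\varepsilon_n/t)\}$. By Fourier inversion, the densities of $Y_n+tU$ and $Z_n+tU$ differ by at most:
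$$C\frac{\varepsilon_n}t\int\theta^\top V_n\theta\,e^{-\theta^\top V_n\theta/4}\,d\theta=o(|V_n|^{-1/2}).$$
Taking $t=1$ shows that $\sup_z\mathbb P(Y_n\in z+B)\lesssim|V_n|^{-1/2}$.

Let $B^-$ and $B^+$ be the inner and outer $\sqrt t$-parallel sets of $B$. For $X\in\{Y_n,Z_n\}$, the probability $\mathbb P(X\in z+B)$ lies between $\mathbb P(X+tU\in z+B^-)$ and $\mathbb P(X+tU\in z+B^+)$, up to an error $C\,\mathbb P(\|U\|>t^{-1/2})|V_n|^{-1/2}$. Let $n\to\infty$ and then $t\to0$, noting that $\operatorname{vol}(B^+\setminus B^-)\to0$. ∎

## B Reduction to a Sum of Independent Terms

Define:
$$G(m,S)=\frac1n\sum_i\psi(r_i,\sigma_i)x_i,\qquad W(m,S)=\frac1n\sum_iw(r_i,\sigma_i)x_ix_i^\top,$$
$$\bar G(m)=\frac{\nabla\bar F(m)}{n\alpha}=G(m,S(m))+s^{1+d}\Sigma^{-1}(m-\mu).$$
The deterministic map $S\mapsto\{\Sigma^{-1}+n\alpha\mathbb EW(0,S)\}^{-1}$ is a contraction, as in Proposition 1. By Lemma A.1(d), it moves $s^2I$ a bounded $\delta$-distance. Its fixed point therefore satisfies $S_\circ\asymp s^2I$. The field $G_\circ(m)=G(m,S_\circ)$ is a sum of independent terms.

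**Lemma B.1 (Reduction).** W.h.p. every fixed point has $m\in\mathbb B$ and:
$$\|m\|\,J(\|m\|\vee s)\lesssim\sqrt\ell\,\nu.\tag{B.1}$$
Moreover, w.h.p. and uniformly on $\mathbb B$:
$$\delta(S(m),S_\circ)\le n^{-c},\qquad\|\nabla S(m)\|\le sn^{-c},\tag{B.2}$$
$$\|\bar G-G_\circ\|+s\|\nabla\bar G-\nabla G_\circ\|\le n^{-c}(sJ+\eta).\tag{B.3}$$

*Proof.* We work on the events of Lemmata A.2 and A.3, together with the w.h.p. event $\max_i|\epsilon_i|\le(2\ell)^{1/d}$.

*Lower bound on the covariance.* At a fixed point let $\lambda=\lambda_{\min}(S)$, and suppose $\lambda\le s^2$. Equation (2.1) and Lemma A.3 give:
$$1\lesssim\lambda+(\lambda/s^2)^{(1+d)/2}+\ell\lambda^{d/2}.$$
The first and last terms tend to zero, so $S\succeq cs^2I$. Writing $\psi_i=\psi(r_i,\sigma_i)$, Lemma A.3 then gives $n^{-1}\sum_i|\psi_i|\lesssim1$.

*Global localization.* Substitute $x_i^\top m=r_i+\epsilon_i$ into $m^\top\bar G(m)=0$ to obtain:
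$$\frac1n\sum_ir_i\psi_i+s^{1+d}\|m\|^2\lesssim\ell^{1/d}.\tag{B.4}$$
We have $S\preceq\Sigma\preceq\ell^CI$ and $r\psi(r,\sigma)\ge c(|r|^d-\sigma^d)$. Therefore $\|m\|\le\ell^C$. Lemma A.2 now applies to $m^\top\bar G(m)=0$ and yields:
$$\frac1n\sum_i(x_i^\top m)\,g(x_i^\top m,\sigma_i)\lesssim\|m\|\sqrt\ell\,\nu.\tag{B.5}$$
By Lemma A.1(a), the left side is at least $\ell^{-C}\|m\|(\|m\|\wedge1)$. Thus $\|m\|\le\ell^C\nu$, and so $m\in\mathbb B$.

*Stability of the covariance.* For $m\in\mathbb B$, Lemmata A.1(d) and A.2 give:
$$\delta(\Phi_m(S_\circ),S_\circ)\lesssim\|m\|^d+\sqrt{\ell/(ns)}\le n^{-c}.\tag{B.6}$$
By contraction, $\delta(S(m),S_\circ)$ is at most $2/d$ times the left side. In particular $\sigma_i\asymp s$, so (B.5) and Lemma A.1(a) give (B.1).

*Derivatives.* Let $\Theta=sJ+\sqrt\ell\,\eta$, and note that $\partial\psi/\partial(\sigma^2)=w'/2$. For $m\in\mathbb B$ and $S\asymp s^2I$, Lemmata A.1(b) and A.2 give:
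$$\|\partial_mG\|\lesssim\frac\Theta s,\qquad\|\partial_SG\|+\|\partial_mW\|\lesssim\frac\Theta{s^2},\qquad\|\partial_S\partial_mG\|\lesssim\frac\Theta{s^3}.\tag{B.7}$$
At its fixed point $S$, the derivative of $\Phi_m$ has norm at most $1-d/2$ for the norm $A\mapsto\|S^{-1/2}AS^{-1/2}\|$. Implicit differentiation gives:
$$\|\nabla S(m)\|\lesssim s^4n\alpha\|\partial_mW\|\lesssim s\big\{s^{1-d}J+\sqrt{\ell/(ns)}\big\}\le sn^{-c}.$$
This proves (B.2). Finally, (B.3) follows from (B.2), (B.7), the chain rule and $s^{1+d}\le n^{-c}sJ$. ∎

## C Proofs of Theorems 1 and 2

*Proof of Theorem 1.* The covariance claim follows from (B.2). If $d\ge1/2$, then $J(\|m\|\vee s)\asymp J$ on $\mathbb B$. If $d<1/2$, then $\nu=\eta=s^{2d}\Lambda_n$. In both cases (B.1) gives the stated bound for all fixed points.

*Efficiency.* Let $d>1/2$. Homogeneity gives:
$$\int\{\psi(t+e,\sigma)-\psi(e,0)\}^2\,de\lesssim(|t|+\sigma)^{2d-1}.$$
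For $m\in\mathbb B$ and $S\asymp s^2I$, this and (A.1) imply $g'(x_i^\top m,\sigma_i)=\mathcal I+O(n^{-c})$.

The differences $\psi(r_i,\sigma_i)-\psi(-\epsilon_i,s)$ have variance $O(n^{-c})$ and size $O(s^{d-1})=O(n^{1/3})$. By the argument of Lemma A.2, their centered averages against $x_i$ are uniformly $o(n^{-1/2})$ w.h.p. Chebyshev's inequality allows $\psi(-\epsilon_i,s)$ to be replaced by $\psi(-\epsilon_i,0)$. Since fixed points have $\|m\|\lesssim\sqrt{\ell/n}$, they satisfy, uniformly:
$$0=\frac{\mathcal I}n\sum_ix_ix_i^\top m-\frac1n\sum_i\psi(\epsilon_i,0)x_i+o_P(n^{-1/2}).$$

*Global optimizers.* Let $d<1/2$, and let $(m,S)$ minimize $F$ with $\|m\|\ge s$. The increment $\rho(t-e,\sigma)-\rho(e,\sigma)$ is bounded in absolute value by $|t|^d$, and by $C|t||e|^{d-1}$ when $|e|\ge2|t|$. Its second moment is therefore $O(|t|^{1+2d})$. Its mean is $\int_0^{|t|}g(u,\sigma)\,du\gtrsim t^2J(|t|\vee\sigma)$.

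Apply the argument of Lemma A.2 to these increments. The inequality $F(m,S)\le F(0,S)$ then gives:
$$\|m\|^{1+2d}\lesssim\sqrt{\ell\|m\|^{1+2d}/n}+\ell/n+s^{1+d}\|m\|.$$
The last term is $o(\|m\|^{1+2d})$, so $\|m\|^{1+2d}\lesssim\ell/n$. ∎

*Proof of Theorem 2.* W.h.p. all fixed points lie in $\mathbb B$. If $d<1/2$, Theorem 1 places them in a centered ball of radius $o(s)$. On the relevant ball, Lemma A.1(c) gives $\mathbb E\nabla G_\circ\succeq cJI$. Lemma A.2 gives:
$$\|\nabla G_\circ-\mathbb E\nabla G_\circ\|\lesssim\sqrt\ell\,\eta/s=\sqrt\ell\,\Lambda_nJ=o(J).$$
By (B.3), $\bar G$ is strictly monotone on that ball, so it has at most one zero there. Proposition 1 supplies existence and global convergence. ∎

## D Proof of Theorem 3

### D.1 Covariance Estimates

Split the indices into two *halves*, each satisfying Assumptions 1 and 2 with smaller constants. A uniformly random split has this property w.h.p., since only finitely many moments of the design are involved. Fix one such split. For $H$ equal to either half or to all indices, let $G_H$ be the part of $G_\circ$ indexed by $H$. Put $\omega(k)^2=\int_1^kz^{2d-2}\,dz$.

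**Lemma D.1.** There is a constant $K\ge2$ for which the following hold uniformly over $m,\tilde m\in\mathbb B$.

(a) The vector $(G_H(m),s\nabla G_H(m))/\eta$ has covariance $\asymp\operatorname{diag}((\nu/\eta)^2I,\ I)$. Here the second component is regarded as a symmetric matrix.

(b) If $k=\|m-\tilde m\|/s\ge K$, then $(G_H(m),G_H(m)-G_H(\tilde m))/\eta$ has covariance $\asymp\operatorname{diag}((\nu/\eta)^2I,\ \omega(k)^2I)$.

In both cases the summands have norm $O((ns)^{-1/2})=o(1)$.

*Proof.* Let $\psi_i,\psi_i'$ be the kernel values at $(m,S_\circ)$, and let $\tilde\psi_i$ be the value at $(\tilde m,S_\circ)$. The bound on the summands is $s^{d-1}/(n\eta)=(ns)^{-1/2}$.

Direct integration gives $\mathbb E\psi_i^2\asymp J$ and $\mathbb E\psi_i'^2\asymp s^{2d-3}$. By Lemma A.1, the means are $o(1)$ and $O(J)$, so the variances have these same orders. Since $\psi\psi'$ is odd and $f$ is bounded and $d$-Hölder:
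$$|\mathbb E\psi_i\psi_i'|\lesssim\int_0^\infty(r+s)^{2d-3}(r^d\wedge1)\,dr=o(s^{2d-2}).$$
Thus $\operatorname{Corr}(\psi_i,\psi_i')\to0$, and (a) follows from the design assumptions.

For (b), let $\Omega=\int_s^{ks}r^{2d-2}\,dr=n\eta^2\omega(k)^2$. Splitting the integral at a multiple of $ks$ gives:
$$\operatorname{Var}(\psi_i-\tilde\psi_i)\lesssim\int_0^{Cks}(r+s)^{2d-2}\,dr+(ks)^2\int_{ks}^\infty r^{2d-4}\,dr\lesssim\Omega.$$
This proves the upper bound.

Call $i$ *good* if $u_i=|x_i^\top(m-\tilde m)|\ge c_1ks$. Apply Assumption 2 to $A=vz^\top+zv^\top$, with $v=m-\tilde m$ and $z$ arbitrary. For small $c_1$ it gives $n^{-1}\sum_{\text{good }i\in H}x_ix_i^\top\succeq cI$.

For good $i$, regard $\phi=\lambda_1\psi_i+\lambda_2\tilde\psi_i$ as a function of $\epsilon_i$. By symmetry suppose $|\lambda_1|\ge|\lambda_2|$, and put $t=x_i^\top m$. For $s\le r\le c_2u_i$ with $c_2$ small:
$$|\phi(t-r)-\phi(t+r)|\ge|\lambda_1|(cr^{d-1}-Cru_i^{d-2})\gtrsim|\lambda_1|r^{d-1}.$$
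As $f\ge c$ on this range, $\operatorname{Var}\phi\gtrsim(\lambda_1^2+\lambda_2^2)\Omega$ once $c_1c_2K\ge2$.

Consequently $Z=\lambda\psi_i+\tilde\lambda(\psi_i-\tilde\psi_i)$ satisfies $\operatorname{sd}(Z)\gtrsim|\tilde\lambda|\sqrt\Omega$. The triangle inequality then gives $|\lambda|\sqrt J\lesssim\operatorname{sd}(Z)+|\tilde\lambda|\sqrt\Omega\lesssim\operatorname{sd}(Z)$. Summing over good indices proves the lower bound. ∎

### D.2 Counting the Fixed Points

*Proof of Theorem 3.* Put $\varpi=(\eta/\nu)^p$. Let $R=\nu/J$ if $d\ge1/2$, and $R=\nu^{1/(2d)}=s\Lambda_n^{1/(2d)}$ if $d<1/2$. Since $\Lambda_n\gtrsim1$:
$$s\lesssim R\le\nu,\qquad RJ(R)\asymp\nu,\qquad(R/s)^p\varpi=\Lambda_n^\kappa,\qquad sJ\lesssim\eta.$$

*Upper bound.* For $d<1/2$, part 1 follows from Theorem 1 by a volume comparison. Let $d\ge1/2$. By Theorem 1, (B.3) and (B.7), each fixed point is within $Cs$ of some $m\in s\mathbb Z^p$ with $\|m\|\lesssim\sqrt\ell R$ and $\|G_\circ(m)\|\lesssim\sqrt\ell\,\eta$. Cover the latter range by $O(\ell^{p/2})$ balls of radius $\eta$. By Lemmata A.4 and D.1, the expected number of such lattice points is $O(\ell^p(R/s)^p\varpi)$. Markov's inequality proves part 1.

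*A local certificate.* For $\|m\|\le R$ and a constant $M\ge25$, define:
$$D_m^\pm=\Big\{\|G_\circ(m)\|\le\frac\eta M,\ \ \Big\|\frac s\eta\nabla G_\circ(m)\mp3I\Big\|\le1\Big\},$$
$$\Xi_m=\frac{s^2}\eta\sup_{\|u-m\|\le s}\|\nabla^2G_\circ(u)\|,\qquad E_m^\pm=D_m^\pm\cap\{\Xi_m\le\sqrt M\}.$$
On $E_m^\pm$ we have:
$$\pm\nabla G_\circ(u)\succeq1.6\,(\eta/s)I\qquad\text{for }\|u-m\|\le2s/M.\tag{D.1}$$
On the event (B.3), it follows that $\pm\nabla\bar G\succeq1.5(\eta/s)I$ on this ball and that $\|\bar G(m)\|\le2\eta/M$. Hence $\pm(u-m)^\top\bar G(u)>0$ on its boundary, and $\pm\bar F$ has a nondegenerate minimum inside. Thus $E_m^+$ produces a stable fixed point, and $E_m^-$ produces a fixed point other than the global optimizer.

*First moment.* By Lemma A.1, $\|\mathbb EG_\circ(m)\|\lesssim\nu$ and $s\|\mathbb E\nabla G_\circ(m)\|\lesssim\eta$. The Gaussian density associated with Lemma D.1(a) is therefore of order $\varpi$ on bounded sets. For $n\ge n_0(M)$, Lemma A.4 gives:
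$$\mathbb P(D_m^\pm)\asymp M^{-p}\varpi,\tag{D.2}$$
with constants free of $M$. Uniformity in $m$ follows by applying the lemma along arbitrary sequences.

For either half $H$, the entries of $s^2\nabla^2G_H/\eta$ and $s^3\nabla^3G_H/\eta$ have bounded means, variances and summands. Their moments of each order are thus bounded. Morrey's inequality on the rescaled ball, with an exponent above $p$, gives $\mathbb E\,\Xi_{m,H}\le C$, where $\Xi_{m,H}$ is defined from $G_H$.

If $\Xi_m>\sqrt M$, one half has $\Xi_{m,H}>\sqrt M/2$, which has probability $O(M^{-1/2})$. Conditionally on that half, Lemma A.4 applied to the other half bounds $\mathbb P(\|G_\circ(m)\|\le\eta/M)$ by $CM^{-p}\varpi$. Hence:
$$\mathbb P(D_m^\pm\setminus E_m^\pm)\lesssim M^{-p-1/2}\varpi.\tag{D.3}$$

Let $\mathcal G=Ks\mathbb Z^p\cap\{\|m\|\le R\}$ and $X^\pm=\sum_{m\in\mathcal G}\mathbf 1(E_m^\pm)$. For large fixed $M$, we obtain $\mathbb EX^\pm\asymp\Lambda_n^\kappa$. Certificates at distinct points of $\mathcal G$ give fixed points at least $s$ apart.

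*Second moment.* If $d<1/2$, then $\varpi=1$ and $X^\pm\le\#\mathcal G\lesssim\Lambda_n^\kappa$.

Let $d\ge1/2$. For distinct $m,\tilde m\in\mathcal G$, put $k=\|m-\tilde m\|/s$, $\zeta(k)=k/\omega(k)$ and $\Delta=G_\circ(m)-G_\circ(\tilde m)$. By Lemma A.1(c):
$$\|\mathbb E\Delta\|\gtrsim Jks=\eta\,\omega(k)\,\zeta(k)/\Lambda_n.$$
Suppose $\zeta(k)/\Lambda_n$ exceeds a large constant. Then $\|\Delta\|\le2\eta$ forces the contribution of one half to deviate from its mean by $c\eta\,\omega(k)\zeta(k)/\Lambda_n$. That contribution has standard deviation $O(\eta\,\omega(k))$ and summands $o(\eta)$. By Bernstein's inequality, this deviation has probability $O\{(\Lambda_n/\zeta(k))^{p+1}\}$.

Conditioning on that half and applying Lemmata A.4 and D.1(b) to the other gives:
$$\mathbb P(E_m^\pm\cap E_{\tilde m}^\pm)\lesssim\varpi\,\omega(k)^{-p}\min\{1,(\Lambda_n/\zeta(k))^{p+1}\}.$$
For the remaining $k$, the two lemmata give this bound directly.

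There are $O(2^{jp})$ points $\tilde m$ with $k\asymp2^j$. Also $\zeta(2k)/\zeta(k)\to2^{3/2-d}>1$, so $\zeta(2^j)$ eventually grows geometrically. The sum over $\tilde m$ is therefore at most:
$$C\varpi\sum_{j\ge1}\zeta(2^j)^p\min\{1,(\Lambda_n/\zeta(2^j))^{p+1}\}\lesssim\varpi\Lambda_n^p.$$
In all cases $\mathbb E(X^\pm)^2\lesssim\Lambda_n^{2\kappa}$. The Paley–Zygmund inequality proves part 2.

*The case $d<1/2$ and $\Lambda_n\to\infty$.* Now $R/s\to\infty$. Let $\mathcal G'\subset\mathcal G$ be deterministic with $\#\mathcal G'\gtrsim\#\mathcal G$. For each $i$, only a fraction $O(\sqrt{s/R})$ of the pairs in $\mathcal G'$ satisfy $|x_i^\top(m-\tilde m)|\le\sqrt{Rs}$. So, outside a vanishing fraction of pairs, only $o(n)$ indices satisfy this inequality.

For any other index, put $u=|x_i^\top(m-\tilde m)|$. The cross-covariances of $(\psi_i,s\psi_i')$ at $m$ and $\tilde m$ are at most:
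$$C+C\int(|r|+s)^{d-1}(|r-u|+s)^{d-1}\,dr=o(s^{2d-1}).$$
The last step uses $u/s\to\infty$ and the square integrability of $(1+|r|)^{d-1}$.

Lemma A.4, applied jointly at the two points, gives $\operatorname{Cov}\{\mathbf 1(D_m^+),\mathbf 1(D_{\tilde m}^+)\}\to0$ uniformly over these pairs. By (D.2) and Chebyshev's inequality, w.h.p. at least $cM^{-p}\#\mathcal G'$ of the events $D_m^+$, $m\in\mathcal G'$, occur. By (D.3) and Markov's inequality:
$$\mathbb P\Big(\sum_{m\in\mathcal G'}\mathbf 1(E_m^+)\ge\tfrac c2M^{-p}\#\mathcal G'\Big)\ge1-CM^{-1/2}-o(1).\tag{D.4}$$
Take $\mathcal G'=\{m\in\mathcal G:\|m\|\ge R/2\}$. Since $M$ is arbitrary, part 3 follows. ∎

## E Proof of Theorem 4

Here $R\asymp n^{-3/(4+4d)}$, which is polynomially smaller than $n^{-1/2}$. The upper bound follows from Theorem 1 and Proposition 1.

The initial iterate has $S^{(0)}\asymp1/n$ and $m^{(0)}=\bar\epsilon+O_P(1/n)$. So w.h.p. $n^{-1/2}/\ell\le|m^{(0)}|\le\ell n^{-1/2}$. We treat $m^{(0)}>0$, the other case being symmetric.

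By (D.4), with probability at least $1-CM^{-1/2}-o(1)$, the event $E_z^+$ occurs for some $z\in[R/2,R]$. Then (D.1) gives:
$$G_\circ\le-\frac\eta{2M}\quad\text{on}\quad\mathcal Z=[z-2s/M,\ z-s/M].$$
We show that the iterates cannot cross $\mathcal Z$.

*Step sizes.* The mean update can be written as:
$$m^+=m-n\alpha\,\Phi_m(S)\{G(m,S)+s^{1+d}\Sigma^{-1}(m-\mu)\}.\tag{E.1}$$
Let $m\in\mathbb B$ and $S=\sigma^2\in[S_\circ/2,S^{(0)}]$. Lemmata A.1(d) and A.2 give $n\alpha\,\Phi_m(S)\lesssim\sigma^{1-d}$, so $\Phi_m(S)\le S^{(0)}$. Monotonicity, contraction and (B.6) give $\Phi_m(S)\ge2^{d/2-1}\Phi_m(S_\circ)\ge S_\circ/2$. This range of $S$ is therefore preserved. Within it, Lemmata A.1(a) and A.2 give:
$$|m^+-m|\lesssim\sigma^{1-d}|m|^{2d}+\sqrt{\ell\sigma/n}.\tag{E.2}$$

*Initial phase.* While $|m|\le2\ell n^{-1/2}$, each step is at most $n^{-1/2-c}$. At time $t_0=\lceil\ell^2\rceil$, the mean therefore lies in $\mathcal J=[z-2s/M,\ 2\ell n^{-1/2}]$.

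For $t\ge t_0$, as long as the means have stayed in $\mathbb B$, contraction and (B.6) give $\delta(S^{(t)},S_\circ)\le n^{-c}$. By (B.7), the braces in (E.1) then equal $G_\circ(m)+o(\eta)$.

*Invariance of $\mathcal J$.* If $m\in\mathcal J$ and $m\le\ell^{1/d}R$, then (E.2) bounds the step by $C\ell^2\sqrt{s/n}=o(s)$. Such a step cannot jump over $\mathcal Z$, and from within $\mathcal Z$ it points to the right.

If $m\in\mathcal J$ and $m>\ell^{1/d}R$, then $G_\circ(m)\ge cm^{2d}-C\sqrt\ell\,\eta\gtrsim\ell^2\eta$. The step points to the left, and by (E.2) its size is $o(m)$.

In both cases $m^+\in\mathcal J$. Every limit point is thus at least $R/3$. Letting $M\to\infty$ completes the proof. ∎

## F Proof of Theorem 5

After rescaling $y$, $\mu$ and $b$, the true precision is one. Now $\xi_i^2=T(r_i^2+\sigma_i^2)$. Evaluating the ELBO at a Normal-Gamma law and maximizing over $\xi$ gives a constant minus:
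$$F(m,S,T)=\alpha T^{d/2}\sum_i\rho(r_i,\sigma_i)+\frac T2(b+Q)-\frac12\log|S|-\frac{a+n\alpha+p}2\log T.$$
Its sublevel sets are compact, as one sees in the variables $(m,TS,T)$. Proposition 1(1) holds with the same proof.

For fixed $T$, this is the earlier problem with $(\alpha,\Sigma^{-1})$ replaced by $(\alpha T^{d/2},T\Sigma^{-1})$. Denote its profile covariance by $S(m,T)$. Stationarity in $T$ reads:
$$\Psi(m,T):=\frac{d\,T^{d/2}}n\sum_i\rho(r_i,\sigma_i)+s^{1+d}T(b+Q)=1+(a+p)s^{1+d},\tag{F.1}$$
evaluated at $S=S(m,T)$. By Lemma A.3, every solution has $T\lesssim1$.

Multiply the equation for $S^{-1}$ by $s^{1+d}S$, take the trace, and subtract the result from (F.1). Since $d\cdot\rho=r\psi+\sigma^2w$, this gives:
$$1\le T^{d/2}\Big\{\frac1n\sum_ir_i\psi_i+Cs^{1+d}T^{1-d/2}(1+\|m\|^2)\Big\}.\tag{F.2}$$

*Localization.* At a fixed point, $T\lesssim1$ gives $S\succeq cs^2I$ as in Lemma B.1. It also gives (B.4), with $s^{1+d}T^{1-d/2}$ in place of $s^{1+d}$. By (F.2), $T\ge\ell^{-C}$, and hence $S\preceq\Sigma/T\preceq\ell^CI$. The rest of the localization step applies unchanged, so $m\in\mathbb B$.

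*Eliminating $T$.* For $m\in\mathbb B$, w.h.p. $n^{-1}\sum_ir_i\psi_i\le n^{-1}\sum_i|r_i|^d\lesssim1$. By (F.2), all solutions of (F.1) lie in a fixed compact subinterval of $(0,\infty)$, which we take to contain 1.

Contraction gives $\delta(S(m,T),S(m,\tilde T))\le(2/d)|\log(T/\tilde T)|$. On this interval, therefore, $S\asymp s^2I$, $\|\partial_TS\|\lesssim s^2$ and $\|W\|\lesssim s^{d-1}$. As in Lemma B.1, $\|\partial_mS\|\le sn^{-c}$ and $\|G\|\lesssim1$. Using $\mathbb E|\epsilon|^d=1/d$ and $|\rho(r_i,\sigma_i)-|\epsilon_i|^d|\le n^{-c}$, we obtain w.h.p.:
$$\Psi=T^{d/2}+O(n^{-c}),\qquad\partial_T\Psi=\tfrac d2T^{d/2-1}+O(n^{-c}),\qquad\|\partial_m\Psi\|\lesssim1.$$
A solution of (F.1) exists because $F(m,\cdot,\cdot)$ attains its minimum. By the last display it is unique and smooth in $m$, with $T(m)=1+O(n^{-c})$ and $\|\nabla T\|\lesssim1$.

*Conclusion.* The covariance $S(m)=S(m,T(m))$ satisfies (B.2). Consequently (B.1) and (B.3) hold for:
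$$\bar G(m)=\frac{\nabla\bar F(m)}{n\alpha\,T(m)^{d/2}}=G(m,S(m))+s^{1+d}T(m)^{1-d/2}\Sigma^{-1}(m-\mu).$$
Sections C and D use only these estimates and the fact that $\bar G$ is a smooth positive multiple of $\nabla\bar F$. For the bound on global optimizers, compare $F(m,S,T)$ with $F(0,S,T)$. The proofs of Theorems 1–3 therefore apply. ∎
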